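# An Index Rule for Switching and Stopping a Pair of Brownian Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Brownian motions, each absorbed at the endpoints of a compact interval, are run one at a time. On stopping we receive a bounded upper semicontinuous function of the pair. We show that, for every such payoff and starting point, some optimal control is an index rule, preceded and followed by at most one run of a single Brownian motion. The index of each process is the length of a deterministic curve that its own path has traced. The value function is therefore given by a deterministic variational problem. A discrete form of the result reduces inequalities for the terminal values of real martingales and their $\pm1$ transforms to martingales that branch only once. It also gives a strongly polynomial algorithm for least biconcave majorants on a planar grid. For three Brownian motions, no bounded number of preliminary runs suffices.

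## 1. Introduction

Let $B^1,B^2$ be independent Brownian motions on $[0,a_1]$ and $[0,a_2]$, absorbed at the endpoints, and put $D=[0,a_1]\times[0,a_2]$. Let $\mathcal F_{s_1,s_2}$ be the augmented $\sigma$-algebra generated by $B^i$ up to time $s_i$, $i=1,2$. A *switching strategy* [11, 19] is a pair of nondecreasing processes $T_1,T_2$, starting at zero, such that

$$T_1(t)+T_2(t)=t,\qquad \{T_1(t)\le s_1,\ T_2(t)\le s_2\}\in\mathcal F_{s_1,s_2}.\tag{1.1}$$

It produces the process $X^T(t)=(B^1_{T_1(t)},B^2_{T_2(t)})$. A *control* is a strategy together with a finite stopping time $\tau$ of $(\mathcal F_{T(t)})$. For a bounded upper semicontinuous $f$ on $D$, the value function is

$$v(x)=\sup_{T,\tau}E_xf(X^T(\tau)).\tag{1.2}$$

Mandelbaum, Shepp and Vanderbei [11] computed $v$ when $f$ vanishes inside $D$ and is nonnegative, continuous, and linear or strongly concave on each face. With two adjacent concave faces, their strategy compares a function of the running maximum of $B^1$ with a function of the running maximum of $B^2$. The switched process then creeps along a deterministic curve until an excursion from the curve ends the game. With four concave faces, the curve may lead into a rectangle, around which the process circulates.

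**PROBLEM.** *Is this behavior due to the special payoff? Or is it always optimal to follow one deterministic curve, with each Brownian motion reporting only how far along it has come?*

There is reason to expect the first answer. A general control is a tree, in which the two outcomes of each run call for unrelated continuations. Index theorems for bandits [9, 10] rest on additivity of the rewards, whereas $f$ may couple the coordinates in any way. Nevertheless the second answer is correct, provided that one preliminary run is allowed. The corresponding statement for three Brownian motions is false.

Optimal controls are known to exist in wide generality (see [13]), but descriptions of them have concerned particular classes of payoffs. Cairoli and Dalang [5] treat two random walks with boundary payoffs, and Vanderbei [17] treats two families of payoffs in higher dimensions.

The function $v$ is the least biconcave majorant of $f$, which also governs martingale transforms [4] and bi-martingales [1]. The work closest to ours comes from that subject. Stolyarov, Vasyunin and Zatitskii [16] and Vasyunin and Zatitskii [18] construct such majorants for boundary data on a strip, using families of segments attached to a curve, which they call herringbones. Section 1.5 of [16] mentions, without proof, that a maximal segment of linearity outside the regions of bilinearity has an end on the boundary of the strip. Our Lemma 9 is a discrete version of that observation for a general payoff.

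Particular controls of the kind found here are also familiar. They include Burkholder's extremal martingales [4], the staircase laminates of [8, 6, 2], and the buzzer protocol for the AND function [3]. What we add is that controls of this kind suffice for every payoff in (1.2), with no assumption of smoothness and none on the shape of the stopping set.

## 2. The main results

All proofs are in Section 3. A function is *biconcave* (*bilinear*) if it is concave (affine) in each variable separately. A *run* lets one Brownian motion evolve until it reaches one of two prescribed points, one on either side of its start. We allow the void run, which does nothing. The coordinate vectors are $e_1,e_2$.

A *course* from $x$ consists of a Lipschitz curve $\xi:[0,\ell)\to D$ starting at $x$, where $0\le\ell\le\infty$, and Borel functions $h_1,h_2>0$, subject to three conditions:

1. $|\xi_1'|+|\xi_2'|=1$ almost everywhere.
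2. Each compact subinterval of $[0,\ell)$ splits into finitely many pieces on which $\xi_1,\xi_2$ are monotone and $h_1,h_2$ are bounded away from zero.
3. For almost every $r$, the rectangle $D$ contains the two *targets*
$$\eta^i(r)=\xi(r)-h_i(r)\operatorname{sgn}(\xi_i'(r))\,e_i,\qquad i=1,2.\tag{2.1}$$

Thus the targets lie behind the moving point, one in its row and one in its column. If $\ell<\infty$, then $\xi(\ell)$ denotes the end of the curve.

Let $\sigma_i(r)$ be the time that $B^i$ needs to trace $\xi_i$ up to the parameter $r$. That is, $\sigma_i(0)=0$ and, on a piece $[r_k,r_{k+1}]$ of monotonicity,

$$\sigma_i(r)=\inf\{s\ge\sigma_i(r_k):B^i_s=\xi_i(r)\}.$$

The *index* of $B^i$ is

$$\Gamma_i(s)=\sup\{r<\ell:\sigma_i(r)\le s\}.\tag{2.2}$$

It depends only on the course and the path of $B^i$.

The *race* along the course always runs a Brownian motion of least index. Precisely, $T$ traverses the points $(\sigma_1(r),\sigma_2(r))$ in order, with the jumps filled in by line segments. The race stops as soon as one of the $B^i$ is at distance $h_i(\Gamma_i)$ from $\xi_i(\Gamma_i)$, or when both have completed the course. Put

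$$\lambda_i(r)=\frac{|\xi_i'(r)|}{h_i(r)},\qquad p(r)=\exp\Big(-\int_0^r(\lambda_1+\lambda_2)\Big).\tag{2.3}$$

**PROPOSITION 1.** *The race is a control. It stops at a target $\eta^i(r)$, with $r\in dr$, with probability $p(r)\lambda_i(r)\,dr$. It reaches the end of the course with probability $p(\ell)$, which is zero if $\ell=\infty$.*

Let $\bar f(z)$ be the supremum of the expected payoffs of single runs from $z$. If one last run is allowed at the end of the course, the race is worth

$$J(\xi,h)=\int_0^\ell p(r)\sum_{i=1}^2\lambda_i(r)f(\eta^i(r))\,dr+p(\ell)\bar f(\xi(\ell)),\tag{2.4}$$

where the last term is absent if $\ell=\infty$.

### 2.1. The index rule

Let $S=\{v=f\}$ be the stopping set. Let $I$, the *indifference set*, consist of the interior points of $D$ near which $v$ is bilinear. Call a curve a *lasso* if it consists of a simple arc, possibly void, leading into a simple closed curve that is then traversed forever.

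**THEOREM 2.** *Let $f$ be bounded and upper semicontinuous on $D$.*

(i) *If $x\notin I$, there is a course from $x$ whose race, followed by one run if the end of the course is reached, is optimal. Its curve is one-to-one or a lasso. For almost every $r$ with $\xi_i'(r)\ne0$, the target $\eta^i(r)$ is the nearest point of $S$ behind $\xi(r)$ in the $i$th direction.*

(ii) *If $x\in I$, it is optimal to run either Brownian motion until $X^T$ leaves $I$, and then to proceed as in* (i).

**COROLLARY 3.** *Let $w(x)$ be the supremum of $J$ over all courses from $x$. Then $v=w$ outside $I$, and the supremum is attained there. On all of $D$, $v$ is the least majorant of $w$ that is concave in $x_1$.*

**REMARKS.** (i) Unlike a Gittins index, $\Gamma_i$ depends on the whole payoff and on the starting point, through the course. Once the course is fixed, neither process needs to see the position of the other.

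(ii) The preliminary run cannot be dropped. If $f$ is the indicator of the four corners, then $v\equiv1$. From an interior point a single run misses the corners, and so, with positive probability, does a race of positive length.

**EXAMPLE.** In the two-face problem of [11], the course goes straight to the switching curve and then follows it. The targets lie on the axes, so $h_i=\xi_i$ and

$$p(r)=\frac{\xi_1(0)\xi_2(0)}{\xi_1(r)\xi_2(r)}.$$

This is the integrating factor found in [11] by smooth fit. In Case 3 of their four-face problem, the boundary of the indifference rectangle is the loop of a lasso.

### 2.2. Grids and martingale transforms

A *grid* is a finite product set $G\subset D$ containing the corners. A function on $G$ is called biconcave if it is concave along rows and columns. For $x\in G$, let $\mathcal M(x)$ be the set of probability measures $\mu$ on $G$ such that

$$\int u\,d\mu\le u(x)\quad\text{for every biconcave }u\text{ on }G.\tag{2.5}$$

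It contains the law of $X^T(\tau)$ under $P_x$ whenever that law is carried by $G$.

A *staircase* is a deterministic sequence of runs, alternately horizontal and vertical. The $k$th run starts at $z_k$ and ends either at $y_k$, where we stop, or at $z_{k+1}$. If the sequence is finite, we also stop at the last $z_k$. A staircase in $G$ is the race along the polygon $z_0z_1\cdots$, with target $y_k$ on the $k$th edge.

**THEOREM 4.** *Every $\mu\in\mathcal M(x)$ is a finite mixture of terminal laws of controls consisting of one run followed, from each of its ends, by a staircase in $G$. The staircases are finite, possibly empty, or eventually periodic.*

Call a real martingale *one-sided* if there are deterministic numbers $m_k,b_k$ such that it starts at $m_0$ and moves from $m_k$ either to $m_{k+1}$ or to $b_k$, staying forever at $b_k$ in the second case.

**COROLLARY 5.** *Let $(\varphi_k)_{k\le N}$ be a real martingale with finitely many values, and let $\psi$ be its transform by predictable signs, with $\varphi_0,\psi_0$ constant. There are a martingale $\tilde\varphi$ and a transform $\tilde\psi$ of it by predictable signs, with finite ranges and the same initial values, such that:*

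(i) *$(\tilde\varphi_\infty,\tilde\psi_\infty)$ has the law of $(\varphi_N,\psi_N)$.*

(ii) *Given an initial randomization and the first step, the rest of $\tilde\varphi$ is one-sided.*

(iii) *For $1<q<\infty$, with $q'=q/(q-1)$,*
$$\Big\|\sum_{k\ge1}|\tilde\varphi_k-\tilde\varphi_{k-1}|\Big\|_q\le\big(2+(1+q)(1+q')\big)\|\varphi_N\|_q .$$

**REMARK.** For any $\Phi:\mathbb R^2\to\mathbb R$, the supremum of $E\Phi(\varphi_N,\psi_N)$ with given initial values can therefore be taken over martingales that are one-sided after the first step. This explains the form of the extremal examples in [4, 2].

**COROLLARY 6.** *The least biconcave majorant of a function on a grid $G$ can be computed exactly with a number of arithmetic operations and comparisons bounded by a polynomial in $|G|$ alone.*

Matoušek and Plecháč [12] give an exact algorithm for separately convex hulls of finite sets. For envelopes of functions, the usual methods are iterative approximation [7] and general linear programming, whose known polynomial bounds depend on the size of the data.

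### 2.3. Three Brownian motions

Now take three Brownian motions on $[-2,2]$, started at the origin. Let $C_0$ be the control that stops at once. The control $C_{k+1}$ first runs $B^1$ to $\pm1$, and continues as follows.

- From $(1,0,0)$ it runs $B^2$ to $\pm1$. It stops at $(1,-1,0)$. At $(1,1,0)$ it starts a copy of $C_k$ scaled by $1/10$.
- From $(-1,0,0)$ it runs $B^3$ to $\pm1$. It stops at $(-1,0,-1)$. At $(-1,0,1)$ it starts a copy of $C_k$ scaled by $1/10$.

**THEOREM 7.** *For every $k$ there is a continuous payoff on $[-2,2]^3$ for which $C_k$ is, up to null sets, the only optimal control from the origin.*

**REMARK.** A race changes Brownian motions only on its curve, and any two points of the curve are both visited with positive probability. Under $C_k$ there is a change at both ends of every run of $B^1$, and no path visits both ends. Such runs are nested $k$ deep. Hence the analogue of Theorem 2 fails for this payoff, even if $k-1$ preliminary runs are allowed.

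## 3. Proofs

We need one standard fact.

**PROPOSITION 8.** *For any number of Brownian motions and any control, $u(X^T(t\wedge\tau))$ is a supermartingale whenever $u$ is continuous and concave in each variable.*

For a pair, see Proposition 8 of [11]. In general, optional sampling shows that the coordinates of $X^T$ and their pairwise products are martingales. The cross-variations therefore vanish, and Itô's formula gives the result for smooth $u$. The general case follows by dilating $u$ slightly and mollifying.

We next look at grids. Identify a function on $G$ with its extension to $D$ that is bilinear on each cell. As noted in [12], the extension of a biconcave function is biconcave. Let $u$ be the least biconcave majorant of a function $g$ on $G$, and put $S_u=\{z\in G:u(z)=g(z)\}$.

For $z\in G$ with $0<z_i<a_i$, let $\kappa_i(z)\ge0$ be the drop in the slope of $u$ at $z$ in the $i$th direction. Direction $i$ is *free* at $z$ if $0<z_i<a_i$ and $\kappa_i(z)=0$. At each $z\in G\setminus S_u$ some direction is free, since otherwise $u(z)$ could be lowered. Call such a $z$ *forced* if exactly one direction is free.

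Suppose that $z\notin S_u$ and that $i$ is free at $z$. Move from $z$ both ways in direction $i$, up to the first grid points that lie in $S_u$ or at which $i$ is not free. This gives a *segment* through $z$ on which $u$ is linear. Each of its ends either lies in $S_u$ or is forced in the other direction.

Making runs along such segments until $S_u$ is reached earns exactly $u(z)$ for the payoff $g$. The procedure terminates almost surely, because the positions form a bounded martingale whose steps are bounded away from zero. This much holds in any dimension. The following lemma is where we use that there are only two directions.

**LEMMA 9.** *Let $z$ be forced, with free direction $i$, and let $j$ be the other direction. Then an end $y$ of the segment through $z$ lies in $S_u$. If the other end does not, then $\kappa_j>0$ at every grid point of $[y,z]$.*

**PROOF.** If $z_j\in\{0,a_j\}$, direction $j$ is nowhere free on the segment, so both ends lie in $S_u$. Otherwise $\kappa_j(z)>0$. At the grid points $b$ of the segment,

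$$\kappa_j(b)=c\,u(b)-c_-u(b^-)-c_+u(b^+),$$

where $b^\pm$ are the neighbors of $b$ in direction $j$, and $c,c_\pm$ are positive constants. Along the segment $u(b)$ is linear and $u(b^\pm)$ are concave. Hence $\kappa_j$ is convex there.

Now $\kappa_j$ vanishes at any end outside $S_u$. Since it is positive at $z$, it cannot vanish at both ends. If it vanishes at one, it is positive from $z$ to the other. ∎

Thus a forced point $z_0$ starts a staircase. Its $k$th segment is $[y_k,z_{k+1}]$, with $y_k\in S_u$. We call $[z_k,z_{k+1}]$ a *step* and $[y_k,z_k]$ its *leg*. The step is *final* if $z_{k+1}\in S_u$, and otherwise $z_{k+1}$ is again forced. The staircase earns $u(z_0)$, and it is finite or eventually periodic. The last assertion of Lemma 9 gives the following rule.

> (3.1) The leg of a nonfinal step does not meet the relative interior of a perpendicular segment.

**PROOF OF PROPOSITION 1.** We may work with unabsorbed Brownian motions. Indeed, until the race stops, $B^i$ stays between $\xi_i$ and the corresponding coordinate of its target. Moreover, conditions 2 and 3 force $\xi_i$ to remain constant once it reaches $0$ or $a_i$. So the race never runs a process beyond absorption.

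On a piece where $\xi_i$ is nondecreasing, the jumps of $\sigma_i$ are the excursions of $B^i_{\sigma_i(r_k)+\,\cdot}$ below its maximum. Indexed by level, these excursions form a Poisson point process in which depth at least $h$ occurs at rate $1/h$ ([15], Chapter XII). Nonincreasing pieces are symmetric. By the strong Markov property and a change of variable, the excursions that reach their targets occur at rate $\lambda_i(r)\,dr$.

The two excursion processes are independent and have no fixed atoms in $r$. Hence $\sigma_1$ and $\sigma_2$ almost surely have no common jump. Also, $\sigma_1(r)+\sigma_2(r)$ is strictly increasing and has the law of the Brownian passage time to level $r$. In particular, it stays bounded as $r\uparrow\ell$ if $\ell<\infty$. Filling in the jumps therefore defines $T$ uniquely until the course is completed. After that we may run $B^1$.

To check (1.1), take a locally finite partition $0=r_0<r_1<\cdots$ of $[0,\ell)$. Run $B^1$ up to $\sigma_1(r_1)$, then $B^2$ up to $\sigma_2(r_1)$, then $B^1$ up to $\sigma_1(r_2)$, and so on. This is a switching strategy. As the mesh tends to zero it converges almost surely to $T$, because there are no common jumps. Condition (1.1) passes to the limit by right-continuity of the filtration.

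During a jump of $\sigma_i$ at $r$, the other coordinate is frozen at its value on the curve. The first excursion to reach depth $h_i(r)$ therefore stops the process at $\eta^i(r)$. The stated law is that of the first point of two independent Poisson processes. Finally, $\lambda_1+\lambda_2\ge1/\max(a_1,a_2)$ almost everywhere, so $p(\infty)=0$. ∎

### 3.1. The index rule

Let $V$ be the infimum of the continuous biconcave majorants of $f$. It is bounded, biconcave and upper semicontinuous. It is also lower semicontinuous at each $x$, because on every rectangle with a corner at $x$ it dominates the bilinear interpolation of its corner values. So $V$ is continuous.

By Proposition 8, $v\le V$. We shall construct controls that earn $V$. Until then, $S$ and $I$ are defined with $V$ in place of $v$. Note that $S$ is closed.

Take grids $G_n$ whose cells have diameter at most $1/n$. Let $g_n(z)$ be the maximum of $f$ over the closed cells with vertex $z$. Let $u_n$ be the least biconcave majorant of $g_n$, and write $S_n=S_{u_n}$. If $\omega$ is the modulus of continuity of $V$, then

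$$V\le u_n\le V+\omega(1/n).\tag{3.2}$$

The first inequality holds because $u_n\ge f$ on $D$. The second holds because $V+\omega(1/n)$ is biconcave and dominates $g_n$ on $G_n$.

If $y^n\in S_n$ and $y^n\to y$, then $V(y)=\lim g_n(y^n)\le f(y)$. Thus limits of points of $S_n$ lie in $S$.

Let $A$ be the union of the horizontal and vertical closed intervals, possibly degenerate, that have both ends in $S$ and on which $V$ is linear. The set $A$ is closed and contains $S$. From any $z\in A$, one run earns $V(z)$. For $e\in\{\pm e_1,\pm e_2\}$, put

$$m(z,e)=\lim_{s\downarrow0}\frac{V(z)-V(z-se)}{s}.$$

**LEMMA 10.** *Let $z\notin A$. Suppose that, along a sequence of $n$, we are given a step of direction $e$ in a staircase for $u_n$, and a point $b^n$ of this step, with $b^n\to z$.*

(a) *Every limit point $y$ of the targets lies in $S\cap\{z-se:s>0\}$, and $V$ is linear on $[y,z]$.*

(b) *The slope of $u_n$ along the step tends to $m(z,e)$.*

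(c) *For large $n$ the step is not final.*

(d) *If steps of direction $-e$ also approach $z$ in this way, then $m(z,e)+m(z,-e)>0$, and the forward ends of the steps tend to $z$.*

**PROOF.** Part (a) follows from (3.2) and $z\notin S$. For (b), compute the slope between the target and $b^n$, and use (a). If (c) failed, the segments would converge along a subsequence to an interval showing that $z\in A$.

In (d), the sum is nonnegative by concavity. If it were zero, $V$ would be linear between the two points of $S$ supplied by (a), so that $z\in A$. If the forward ends had a limit point other than $z$, then $V$ would be linear across $z$, and the sum would be zero. ∎

The next lemma prevents the staircases from oscillating on a small scale.

**LEMMA 11.** *Let $K\subset D\setminus A$ be compact. There is a $\delta>0$ such that, for all large $n$, no staircase for $u_n$ has three consecutive steps of directions $e,e',-e$ whose middle step starts in $K$ and has length at most $\delta$.*

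**PROOF.** Otherwise there are such triples, along a subsequence, whose middle steps shrink to a point $z\in K$. By symmetry, assume that the directions are east, north and west. Number these steps 1, 2, 3, and let $P_k$ be the forward end of step $k$. Then $P_1,P_2\to z$.

By Lemma 10, $P_3\to z$, and step 4 exists, is not final, and has a leg whose length is bounded away from zero. If step 4 went north, this leg would run south from $P_3$. It would cross the segment of step 1 slightly west of $P_1$, contrary to (3.1). So step 4 goes south.

Apply the same argument, rotated, to steps 2, 3, 4 and then to steps 3, 4, 5. We find that $P_4,P_5\to z$, that step 5 goes east, and that step 6 goes north and is not final. Write

$$P_1=(\alpha,\beta),\quad P_2=(\alpha,\beta'),\quad P_3=(\alpha',\beta'),\quad P_4=(\alpha',\beta''),\quad P_5=(\alpha'',\beta'').$$

Put $\beta^*=\max(\beta,\beta'')$, and consider the nondegenerate rectangle $[\alpha',\alpha]\times[\beta^*,\beta']$. Its east, north and west sides lie in steps 2, 3 and 4.

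If $\beta\ge\beta''$, its south side lies in the segment of step 1. If $\beta<\beta''$, then $\alpha''\ge\alpha$, since otherwise the leg of step 6 would cross the segment of step 1 at $(\alpha'',\beta)$. In this case the south side lies in step 5.

The increments of $u_n$ around the rectangle add up to zero. By Lemma 10(b), this says that

$$(\alpha-\alpha')\big[m(z,e_1)+m(z,-e_1)+o(1)\big]+(\beta'-\beta^*)\big[m(z,e_2)+m(z,-e_2)+o(1)\big]=0.$$

By Lemma 10(d), both brackets are positive for large $n$, a contradiction. ∎

**PROOF OF THEOREM 2.** Let $x\notin I$. If $x\in A$, the course of length zero earns $V(x)$. So assume that $x\notin A$.

*The curve.* There are points $x^n\to x$ that are forced for $u_n$ when $n$ is large. If $x\in\partial D$, take grid points on the same face. If $x$ is interior, every neighborhood of $x$ contains, for large $n$, a grid point with $\kappa_1+\kappa_2>0$. Otherwise a subsequence of the $u_n$, and hence $V$, would be bilinear on a fixed rectangle around $x$. In both cases the chosen points are eventually outside $S_n$, because $x\notin S$.

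Let $\xi^n$ be the polygon formed by the steps of the staircase from $x^n$. Parametrize it by length, and keep it constant after a final step. Along a subsequence, $\xi^n$ converges locally uniformly to a curve $\xi$. Put

$$\ell=\inf\{r:\xi(r)\in A\}>0.$$

Fix $R<\ell$ and a compact neighborhood $K$ of $\xi[0,R]$ in $D$ that misses $A$. For large $n$, the set $\xi^n[0,R]$ lies in $K$, and the distance from $K$ to $S_n$ is bounded away from zero. In particular, the staircase has not ended by $R$.

By Lemma 11, both coordinates of $\xi^n$ are monotone on every subinterval $[r,r']$ of $[0,R]$ of length at most $\delta$. Consequently,

$$|\xi_1^n(r')-\xi_1^n(r)|+|\xi_2^n(r')-\xi_2^n(r)|=r'-r.\tag{3.3}$$

Monotonicity and (3.3) pass to the limit. So $\xi$ satisfies the requirements on the curve of a course.

*The targets.* On steps that meet $K$, the slopes of $u_n$ are bounded by $2\sup|f|/\operatorname{dist}(K,S_n)$. Hence $V\circ\xi$ is Lipschitz on $[0,R]$. Let $r\in(0,R)$ be a point at which $\xi$ and $V\circ\xi$ are differentiable, and put $z=\xi(r)$. For small $\varepsilon>0$ and large $n$,

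$$u_n(\xi^n(r+\varepsilon))-u_n(\xi^n(r))=\sum_{i=1}^2 m_i^{n,\varepsilon}\,|\xi_i^n(r+\varepsilon)-\xi_i^n(r)|.\tag{3.4}$$

Here $m_i^{n,\varepsilon}$ is an average of the slopes on the steps parallel to $e_i$ that are used during $[r,r+\varepsilon]$, or zero if there are none. If $\xi_i'(r)=0$, the $i$th term is $o(\varepsilon)$ after letting $n\to\infty$.

Suppose that $\xi_i'(r)\ne0$. For small $\varepsilon$ and then large $n$, these steps exist and all have direction $e=\operatorname{sgn}(\xi_i'(r))e_i$. Lemma 10(b), applied along diagonal sequences, gives

$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}|m_i^{n,\varepsilon}-m(z,e)|=0.$$

By Lemma 10(a), the ray $\{z-se:s>0\}$ meets $S$, and $V$ is linear from $z$ to the nearest point of $S$ on it. Let $\eta^i(r)$ be that point and $h_i(r)$ its distance from $z$. Then

$$m(z,e)=\frac{V(z)-f(\eta^i(r))}{h_i(r)}.$$

Put $h_i=1$ wherever it has not been defined. The function $h_i$ is Borel, since the distance to a closed set along a ray is lower semicontinuous in the starting point. On $[0,R]$ it is at least $\min(1,\operatorname{dist}(K,S))$. As $R<\ell$ was arbitrary, we have a course.

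*The payoff.* In (3.4), let $n\to\infty$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain

$$(V\circ\xi)'=\sum_{i=1}^2\lambda_i\,\big(V(\xi)-f(\eta^i)\big)\quad\text{a.e. on }[0,\ell).\tag{3.5}$$

Suppose that $\xi$ is not one-to-one on $[0,\ell)$. By (3.3), two parameters in a compact subinterval that have the same image are a fixed distance apart. So there is a first $r_2$ with $\xi(r_2)=\xi(r_1)$ for some $r_1<r_2$. Replace the course after $r_2$ by periodic repetition of its part on $[r_1,r_2)$. This produces a lasso, and (3.5) still holds.

By (2.3) and (3.5),

$$(p\cdot V\circ\xi)'=-p\sum_i\lambda_if(\eta^i).$$

If $\ell=\infty$, then $p(\ell)=0$. If $\ell<\infty$, then $\xi(\ell)\in A$, so one run from $\xi(\ell)$ earns $V(\xi(\ell))=\bar f(\xi(\ell))$. Integration gives $J(\xi,h)=V(x)$. By Proposition 1, the race and its last run earn $V(x)$.

Finally, let $x\in I$, and take the maximal horizontal or vertical open interval in $I$ through $x$. The function $V$ is linear on its closure, and its ends are outside $I$. A run along it, followed by the controls just constructed, earns $V(x)$. Hence $v=V$ on $D$, and all these controls are optimal. ∎

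**PROOF OF COROLLARY 3.** Proposition 1 gives $w\le v$, and Theorem 2 gives equality and attainment outside $I$. The function $v$ is concave in $x_1$. On $I$ it is the horizontal linear interpolation of values taken outside $I$, so no smaller majorant of $w$ is concave in $x_1$. ∎

### 3.2. Grids and martingale transforms

**PROOF OF THEOREM 4.** The biconcave functions on $G$ form a polyhedral cone, so $\mathcal M(x)$ is a polytope. It suffices to treat a vertex $\mu$. Choose $g$ on $G$ such that $\mu$ is the unique maximizer of $\int g\,d\mu$ in $\mathcal M(x)$, and let $u$ be the least biconcave majorant of $g$.

Make runs from $x$ along the segments of $u$ until $S_u$ is reached. The terminal law $\nu$ lies in $\mathcal M(x)$, and

$$\int g\,d\nu=u(x)\ge\int u\,d\mu\ge\int g\,d\mu.\tag{3.6}$$

Hence $\nu=\mu$. After the first run the process is in $S_u$ or at a forced point. By Lemma 9, what follows is a staircase. ∎

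**PROOF OF COROLLARY 5.** Each step of $Z=(\varphi+\psi,\varphi-\psi)$ is horizontal or vertical, and the choice is predictable. Take a rectangle and a grid containing the range of $Z$. By Jensen's inequality, the law of $Z_N$ lies in $\mathcal M(Z_0)$.

Choose a component of the mixture in Theorem 4 at random, and observe its control at the ends of its runs. Undoing the change of coordinates gives $(\tilde\varphi,\tilde\psi)$ satisfying (i) and (ii).

For (iii), the first step has norm at most $2\|\varphi_N\|_q$. Condition on it and on the randomization. Realize the remaining one-sided martingale on $(0,1]$ with Lebesgue measure, in such a way that it is still moving after $k$ steps on $(0,t_k]$. Its limit $F$ equals $b_k$ on $(t_{k+1},t_k]$. Put $HF(t)=t^{-1}\int_0^tF$, so that $m_k=HF(t_k)$. On $(t_{k+1},t_k)$ we have

$$HF(t)-F(t)=\frac{t_k}{t}(m_k-b_k),\qquad (HF)'(t)=\frac{F(t)-HF(t)}{t}.$$

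The first identity bounds the last jump of a path, and the second bounds its earlier jumps. So the total variation of the path labeled $t$ is at most

$$|F-HF|(t)+\int_t^1|F-HF|(s)\,\frac{ds}{s}.$$

By Hardy's inequality and its dual, this has $L^q$ norm at most $(1+q)(1+q')\|F\|_q$. Taking $q$th powers and removing the conditioning proves (iii). ∎

**PROOF OF COROLLARY 6.** Given $g$ on $G$, form a deterministic Markov decision process on $G$. At $z$ we may stop, which means receiving $g(z)$ and moving to an added absorbing state with no reward. Or we may choose grid points $y,z'$ in the row or column of $z$, with $z$ strictly between them. This action leads to $z'$, has discount factor $\beta=|z-y|/|z'-y|<1$, and pays $(1-\beta)g(y)$.

Post and Ye [14] prove that the simplex method with the highest-gain rule solves such a process, in which each action has its own discount factor, in a number of iterations polynomial in the numbers of states and actions. Here there are $O(|G|^3)$ actions. So the value $w_G$ of the process can be computed within the stated bound.

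Let $u$ be the least biconcave majorant of $g$. Concavity gives $w_G\le u$. Equality holds on $S_u$ and, by Lemma 9, at forced points. At any other grid point, $u$ is linear on a horizontal segment whose ends are of these two kinds. Thus $u$ is obtained by taking the least concave majorant of $w_G$ in each row. ∎

### 3.3. Three Brownian motions

Let $\mu_k$ be the terminal law of $C_k$. It has mean zero and is carried by $[-10/9,10/9]^3$. It is invariant under the map $(x_1,x_2,x_3)\mapsto(-x_1,x_3,x_2)$. Inspection of the definition shows that it gives no mass to the octant

$$O=\{x_1<1,\ x_2<0,\ x_3<\tfrac12\},$$

and hence none to the image $O'$ of $O$ under this map.

Call a bounded continuous process $X$ in $\mathbb R^3$, stopped at a finite time $\tau$, *admissible* if $u(X)$ is a supermartingale for every continuous separately concave $u$. Controls and their mixtures give admissible processes. Admissibility is preserved by translation and scaling, and by restarting at a stopping time conditionally on an event known at that time.

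**LEMMA 12.** *An admissible process from the origin with terminal law $\mu_k$ almost surely performs the successive runs of $C_k$ and then remains constant.*

**PROOF.** An admissible process never enters an open octant that has no terminal mass. To see this, take the product of three positive parts that is positive exactly on the octant, as in [12]. It is separately convex, so along $X$ it is a nonnegative submartingale ending at zero.

For $k=0$, the process is a bounded martingale ending at the origin, so it is constant. Assume the result for $k$, and let $X$ have terminal law $\mu_{k+1}$.

The box $\{|x_1|<1,\ |x_2|<\frac12,\ |x_3|<\frac12\}$ has no terminal mass, so $X$ leaves it at a time $\rho\le\tau$. Since $X$ avoids $O$ and $O'$, the martingales $X_2,X_3$ are nonnegative up to $\rho$. They start at zero, so they vanish up to $\rho$. Thus $X$ performs the first run, and $X(\rho)=(\pm1,0,0)$. Moreover,

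$$E|X_1(\tau)|=\int|x_1|\,d\mu_{k+1}=1=E[X_1(\rho)X_1(\tau)].$$

So $X_1(\tau)$ has the sign of $X_1(\rho)$.

By symmetry, it is enough to condition on $X(\rho)=(1,0,0)$. The terminal law is then an equal mixture of the point mass at $(1,-1,0)$ and the copy of $\mu_k$ centered at $(1,1,0)$. This copy gives no mass to the corresponding copy of $O$, namely

$$\{x_1<\tfrac{11}{10},\ x_2<1,\ x_3<\tfrac1{20}\}.$$

The two smaller octants obtained by also requiring $x_1<1$, or $x_3<0$, therefore have no conditional terminal mass.

Repeat the preceding argument in the box $\{|x_1-1|<\frac1{10},\ |x_2|<1,\ |x_3|<\frac1{20}\}$. It shows that $X_1-1$ and $X_3$ vanish until $X_2$ reaches $\pm1$. The conditional mean of $|X_2(\tau)|$ is $1$, so $X_2(\tau)$ has the sign reached at that time.

From $(1,-1,0)$ the terminal law is thus a point mass, and $X$ stays there. From $(1,1,0)$ it is the copy of $\mu_k$, and the induction hypothesis applies. ∎

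**PROOF OF THEOREM 7.** Take a grid $G$ in the cube that contains the origin and the support of $\mu_k$. Define $\mathcal M(0)$ as in (2.5), with separately concave functions. The proof of Theorem 4, up to its use of Lemma 9, shows that every vertex of this polytope is the terminal law of a control.

Write $\mu_k$ as a mixture of vertices, and apply Lemma 12 to the corresponding mixture of controls. Each control of positive weight performs the runs of $C_k$, and so has terminal law $\mu_k$. Hence $\mu_k$ is itself a vertex.

Choose $g$ on $G$ for which $\mu_k$ is the unique maximizer in $\mathcal M(0)$, and let $u$ be its least separately concave majorant. Extend both functions multilinearly over the cells, and put

$$f=g-\operatorname{dist}(\cdot,G).$$

By Proposition 8 and (3.6), every control satisfies

$$E_0f(X^T(\tau))\le E_0g(X^T(\tau))\le u(0)=\int g\,d\mu_k .$$

The control $C_k$ attains this bound. Any control that attains it has a terminal law carried by $G$. That law lies in $\mathcal M(0)$ and maximizes the integral of $g$, so it is $\mu_k$. By Lemma 12, the control is $C_k$. ∎
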